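# Kernel Locations and the Effective Dimension of Bayesian Additive Regression Kernels on Multi-index Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian Additive Regression Kernels (BARK) places Gaussian kernels, with a shared diagonal scale and Student $t$ coefficients, at the observed covariates. We determine the cost of this choice of locations when the mean is a Hölder function, of non-integer order $s$, of $d<p$ linear combinations of $p$ covariates. The dimension and hyper-parameters are fixed, the design is uniform on a cube, the noise is Gaussian with known variance, and the loss is a truncated $L_2$ distance. Suppose that the linear combinations are in general position, or that the kernel scales are constrained to be equal. Then the worst-case posterior contraction rate of BARK is $n^{-s/(2s+p)}$, up to logarithmic factors. If the location prior is given a uniform component, even one whose weight is a negative power of $n$, the rate becomes $n^{-s/(2s+d+1)}$, and this exponent is also exact. The first lower bound rests on an inverse theorem that holds simultaneously for all subsets of the sample, all coefficients and all shared diagonal scales. With high probability, a bounded sum of $m$ kernels located at sample points is close, on most of the cube, to a polynomial of degree $O(m^{1/p}\log n)$ in one coordinate.

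**Key words:** Bayes; Kernel Regression; Posterior contraction; Lower bound; Multi-index model; Sparse representation; Inverse theorem.

## 1 Introduction

In non-parametric regression we observe covariates $X_1,\dots,X_n\in\mathbb R^p$ and responses $Y_1,\dots,Y_n$, and we wish to recover the mean function $f_0(x)=\mathbb E(Y\mid X=x)$. Many methods do so with a sum of Gaussian kernels,

$$
f(x)=\sum_{j=1}^J\beta_jK(x,\chi_j),\qquad K(x,\chi)=\exp\Big\{-\sum_{l=1}^p\lambda_l(x_l-\chi_l)^2\Big\}. \tag{1}
$$

Support vector machines and relevance vector machines (Tipping, 2001) choose the locations $\chi_j$ among the $X_i$. So does the BARK model of Ouyang, Clyde and Wolpert (2008), in which a Poisson number of Student $t$ coefficients approximates a stable Lévy random field (see also Wolpert *et al.*, 2011). Its authors adopt this restriction to save computation when $p$ is large, and suggest unrestricted locations for $p=1$ or $2$. To handle irrelevant variables, or linear combinations of variables, they change the kernel scales.

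Existing theory does not distinguish the two choices of locations. Kernel mixtures attain the rate $n^{-s/(2s+p)}$ for $s$-smooth functions, up to logarithms, already with locations on a grid (de Jonge and van Zanten, 2010). For Gaussian process priors, a single bandwidth is known to be suboptimal for anisotropic functions (Bhattacharya *et al.*, 2014). Heavy-tailed coefficients are known to give adaptation to smoothness (Agapiou and Castillo, 2024).

In this paper, we show that the locations decide whether BARK adapts to dimension. Let $f_0(x)=g(Ax)$, where $A$ is a $d\times p$ matrix in general position. In the setting of Section 2, BARK has worst-case rate $n^{-s/(2s+p)}$ under each of its four priors for the scales. With free locations the worst-case rate is $n^{-s/(2s+d+1)}$, even with a single scale parameter. Both statements consist of upper and lower bounds that match up to logarithms. Thus the restriction costs nothing in the exponent when $p=d+1$, and its cost grows with $p$. Removing it leaves exactly one extra dimension compared with the minimax rate $n^{-s/(2s+d)}$ for known $A$ (Stone, 1982).

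The main difficulty is that a few kernels with very large coefficients can cancel and produce rapid oscillation. We must show that no subset of the sample does this efficiently. The inverse theorems of Mhaskar (2004) and Ward (2012) control oscillation through the minimal separation of the locations. For a subset of the sample this separation can be $n^{-1/p}$ or less, however few points are selected. Erdélyi (2006) gives a bound in terms of the number $m$ of Gaussians, on the line. We need a bound of order $m^{1/p}$, which is false for arbitrary locations.

Our tool is a family of Lagrange polynomials of degree $O(m^{1/p})$, with norms controlled for all $m$-point subsets of the sample at once. Li (2024) and Friedland and Yomdin (2026) bound Lagrange polynomials for general nodes, with exponents linear in the cluster size or the number of nodes. Diab and Batenkov (2026) relate the conditioning of a shrinking cluster to its least interpolation degree. The uniformity over subsets is what allows the locations here to be selected after seeing the responses.

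Section 2 describes the priors and states the contraction rates. Section 3 gives the approximation theorems behind them, Section 4 works out two examples, and Section 5 discusses their scope. Proofs are in the appendices.

## 2 BARK with Restricted and Free Locations

Fix $p\ge2$ and let $\Omega=[0,1]^p$. The data are independent pairs with

$$
X_i\sim\mathrm{Un}(\Omega),\qquad Y_i\mid X_i\sim\mathrm{No}(f_0(X_i),\sigma^2),
$$

where $\sigma>0$ is known. We write $|E|$ for Lebesgue measure and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$. The loss is the metric

$$
\rho(f,f_0)=\Big(\int_\Omega\min\{1,(f-f_0)^2\}\,dx\Big)^{1/2}.
$$

It is equivalent to the Hellinger distance between the laws of $(X,Y)$, and a lower bound for $\rho$ is also a lower bound for the $L_2$ distance.

Throughout, $s>0$ is not an integer, and $C^s$ denotes the space of functions with finite Hölder norm of order $s$. We fix $1\le d<p$ and a $d\times p$ matrix $A$ with orthonormal rows. We say that $A$ is *in general position* if all its $d\times d$ minors are non-zero. The letters $C,c$ denote positive constants that may depend on these fixed quantities, but not on $n$ or on the parameters in (1).

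### 2.1 Prior Distributions

Let $X_0$ be a formal location with $K(x,X_0)=1$, which supplies the intercept. For $w\in[0,1]$, define a prior $\Pi_w$ on (1) by the independent choices

$$
J\sim\mathrm{Po}(\nu),\qquad \beta_j\overset{iid}{\sim}t_\alpha,\qquad
\chi_j\overset{iid}{\sim}(1-w)\,\mathrm{Un}\{X_0,\dots,X_n\}+w\,\mathrm{Un}(\Omega). \tag{2}
$$

The mean $\nu$, the index $\alpha\in(0,2)$ and the scale of the $t$ distribution are fixed. The case $w=0$ is BARK, as specified in equations (9) and (14) of Ouyang *et al.* (2008).

The vector $\lambda$ is independent of (2) and has any of the four priors in Section 2.3 of that paper, with fixed hyper-parameters. Under *equal weights*, all $\lambda_l$ equal one Gamma variable. Under *different weights*, they are independent Gamma variables. The two priors *with selection* first set a random subset of the scales to zero. All four satisfy

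$$
\Pi_w\Big(\sum_l\lambda_l>u\Big)\le Ce^{-cu},\qquad
\Pi_w\Big(\max_l|\lambda_l-u|\le\delta\Big)\ge c\,\delta^pe^{-Cu} \tag{3}
$$

for $u\ge1$ and $0<\delta\le1/2$.

### 2.2 Posterior Contraction

The weight $w$ determines an effective dimension $q$, which enters the rate in the usual way.

**Theorem 1.** *Consider either of the following cases:*

- *$w=0$ and $q=p$;*
- *$n^{-a}\le w\le1$ for some fixed $a\ge0$, and $q=d+1$.*

*Put $r_n=n^{-s/(2s+q)}$. There is a constant $\kappa$ with the following properties.*

*(a) For every $g\in C^s(\mathbb R^d)$ and $f_0(x)=g(Ax)$,*

$$
\Pi_w\big(\rho(f,f_0)>r_n(\log n)^\kappa\mid\text{data}\big)\to0\quad\text{in probability.}
$$

*(b) Suppose that $A$ is in general position, or that $\lambda$ has the equal weights prior. There is a function $g\in C^s(\mathbb R^d)$, depending only on $s$ and $A$, such that for $f_0(x)=g(Ax)$,*

$$
\Pi_w\big(\rho(f,f_0)<r_n(\log n)^{-\kappa}\mid\text{data}\big)\to0\quad\text{in probability.}
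$$

The proof is in Appendix E. One function serves for both cases in part (b), and the conclusion holds along the full sequence of sample sizes.

## 3 Limits of Sparse Representation

Call a sum (1) *data-centered with $m$ kernels*, where $1\le m\le n$, if it uses at most $m$ distinct locations besides $X_0$, all of them sample points. The results of this section involve no prior, so they apply to any method that produces such a sum.

### 3.1 An Inverse Theorem

A regular grid of $m$ points has $m^{1/p}$ points in each direction. In the direction where the kernel is widest, the best $m$ sample points improve on this resolution by at most a logarithm.

**Theorem 2.** *For every $t>0$ there are $C_0,\eta>0$ such that the following holds with probability $1-O(n^{-3})$, simultaneously for all $m$, all $\lambda\in[0,\infty)^p$ and all data-centered sums $f$ with $m$ kernels.*

*Suppose that $|\{x\in\Omega:|f(x)|>2\}|\le\eta$, and let $l$ be any index at which $\lambda_l$ is smallest. Then there is a function $G$, which is a polynomial in $x_l$ of degree at most $C_0m^{1/p}\log n$ when the other coordinates are fixed, such that*

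$$
|\{x\in\Omega:|f(x)-G(x)|\le n^{-t}\}|\ge0.99 .
$$

No bound on the coefficients is assumed. The proof, in Appendices A and B, derives one from the randomness of the sample.

### 3.2 Two Constructions

Resolution $1/k$ can be reached with about $k^p$ narrow kernels at sample points. For a function of $Ax$, it can also be reached with about $k^d$ wide kernels at free locations.

**Theorem 3.** *(a) Let $f_0\in C^s(\mathbb R^p)$, $0<\gamma<1/p$ and $k=\lceil n^\gamma\rceil$. With probability tending to one, there is a data-centered sum with all $\lambda_l=k^2$ such that*

$$
J\le Ck^p(\log n)^{p/2},\qquad \sum_j|\beta_j|\le n^C,\qquad \|f-f_0\|_\infty\le Ck^{-s}.
$$

*(b) Let $f_0(x)=g(Ax)$ with $\|g\|_{C^s}\le1$. For all large integers $k$ there is a sum (1), with all $\lambda_l=1$ and all locations within distance $0.4$ of the center of $\Omega$, such that*

$$
J\le Ck^d(\log k)^{p-d},\qquad \sum_j|\beta_j|\le e^{Ck\log k},\qquad \|f-f_0\|_\infty\le Ck^{-s}.
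$$

The proofs, in Appendix C, use classical devices. Part (a) uses norming sets and local polynomial reproduction (Wendland, 2005, Chapter 3). Part (b) produces polynomials from finite differences of nearby units, as in Mhaskar (1996).

### 3.3 Lower Bounds

Under (2), specifying one kernel of Theorem 3(b) accurately enough costs about $k\log k$ in log probability. This accounts for the extra dimension in Theorem 1. To show that no other construction avoids it, define the cost of a representation (1) by

$$
W(f)=\sum_{j=1}^J\big(1+\log^+|\beta_j|\big).
$$

**Theorem 4.** *There is a function $g\in C^s(\mathbb R^d)$, depending only on $s$ and $A$, such that $f_0(x)=g(Ax)$ has the following properties. If $A$ is in general position they hold for all $\lambda$. Otherwise they hold whenever $\lambda_1=\dots=\lambda_p$.*

*(a) With probability $1-O(n^{-3})$, for every $m$, every data-centered sum with $m$ kernels satisfies*

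$$
\rho(f,f_0)\ge c\,m^{-s/p}(\log n)^{-4s}.
$$

*(b) For all large $B$, every sum (1) with locations in $\Omega\cup\{X_0\}$ and $W(f)\le B$ satisfies*

$$
\rho(f,f_0)\ge c\,B^{-s/(d+1)}(\log B)^{-4s}.
$$

Both exponents are attained in Theorem 3. The function $g$, constructed in Appendix D, is a series of bumps with random signs, and almost every choice of signs works.

## 4 Examples

### 4.1 A Plane Wave

Let $f_0(x)=\cos\{\pi k(x_1+\dots+x_p)\}$ for a large integer $k$. Its $C^s$ norm is $O(k^s)$. Applying Theorem 3(b) after normalization, with a large multiple of $k$ in place of $k$, gives any fixed accuracy with $O(k(\log k)^{p-1})$ free kernels.

Now let $f$ be data-centered with $m$ kernels, and suppose that $\rho(f,f_0)^2\le\min\{\eta,1/1600\}$. On the event of Theorem 2 with $t=1$, the function $G$ is within $1/3$ of $f_0$ outside a set of measure $0.02$. The same bound therefore holds on some line parallel to the $l$th axis.

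That line contains at least $k-1$ intervals of length $2/(3k)$ on which $|f_0|\ge1/2$, with alternating signs. At most $0.03k$ of them lie wholly in the exceptional set. Hence $G$ changes sign at least $k-2-0.06k\ge k/2$ times, and

$$
m\ge\Big(\frac{k}{2C_0\log n}\Big)^p .
$$

So the exponent $p$ persists even if the locations may be selected from $n=k^{100p}$ sample points.

### 4.2 Noise Variables with Equal Weights

Let $A$ select two coordinates out of twenty, the layout of the Circle 20 study of Ouyang *et al.* (2008), here with a regression response. Under equal weights, Theorem 1 gives the worst-case rate $n^{-s/(2s+20)}$ for $w=0$ and $n^{-s/(2s+3)}$ for $w=1/n$, up to logarithms. Asymptotically, freeing the locations removes seventeen of the eighteen noise dimensions without any feature selection.

## 5 Discussion

We have found the exact worst-case contraction exponent of BARK on multi-index functions, with and without its restriction to sample locations. With the restriction, the obstacle is the number of kernels, and Theorem 4(a) holds whatever the coefficients are. Without it, few kernels suffice, and the obstacle is the prior cost of their large coefficients.

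The results are asymptotic for fixed $p$, and the logarithmic factors grow with $p$. They concern the posterior distribution, and we give no lower bound for its mean, which is not a sparse sum. They treat the finite prior (2), rather than its stable limit. The free construction depends on very precise cancellation, and we make no claim that a Markov chain finds it quickly.

Both lower bounds use the fact that all kernels share one diagonal scale. Ouyang *et al.* (2008) also propose giving each kernel its own scales. The exponent for that model remains open.

# Appendices

All statements below are for sufficiently large $n$, $k$ or $D$, as appropriate. Degree means total degree unless stated otherwise. We use two facts about polynomials $P$ of degree at most $D$. The first is the Remez inequality of Brudnyi and Ganzburg (1973): for a cube $R\subset\mathbb R^p$ and a set $E\subset R$ of positive measure,

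$$
\sup_R|P|\le(4p|R|/|E|)^D\sup_E|P|. \tag{4}
$$

The second follows by expansion in Chebyshev polynomials: if $P=\sum_aP_ax^a$, then

$$
\sum_a|P_a|\le C^D\sup_{[-1,1]^p}|P|. \tag{5}
$$

## A Lagrange Polynomials for Subsets of a Sample

**Lemma 1.** *There is $C_1=C_1(p)$ such that the following holds with probability $1-O(n^{-3})$. For every $m$ and all distinct sample points $\chi_1,\dots,\chi_m$, there is a polynomial $P$ with*

$$
P(\chi_1)=1,\quad P(\chi_j)=0\ \ (j>1),\quad \deg P\le C_1m^{1/p},\quad \|P\|_\infty\le n^{C_1m^{1/p}}.
$$

*Proof.* For each non-empty set $V$ of sample indices put $D_V=\lceil p(\#V)^{1/p}\rceil$. The polynomials of degree at most $D_V$ form a space of dimension at least $(1+D_V/p)^p>\#V$. So we can choose one, $P_V$, as a measurable function of $(X_i)_{i\in V}$, that vanishes at these points and has $\|P_V\|_\infty=1$.

Put $a=4^p$ and $\delta=n^{-a-4}$. By (4), the set $\{x\in\Omega:|P_V(x)|\le\delta^{D_V}\}$ has measure at most $4p\delta$. There are at most $n^{(a+1)r}$ pairs of disjoint index sets $U,V$ with $\#U=r$ and $1\le\#V\le ar$. By independence, outside an event of probability $\sum_{r\ge1}(4pn^{-3})^r=O(n^{-3})$, all such pairs satisfy

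$$
\max_{i\in U}|P_V(X_i)|>\delta^{D_V}. \tag{6}
$$

Assume (6). For a signed measure $\mu=\sum\mu_i\delta_{X_i}$, write $\|\mu\|=\sum|\mu_i|$ and

$$
\|\mu\|_D=\max\Big\{\Big|\int P\,d\mu\Big|:\deg P\le D,\ \|P\|_\infty\le1\Big\}.
$$

Set $C_1=4+4p(a+4)$ and $E_m=C_1(m-1)^{1/p}$. We prove by induction that every $\mu$ carried by $m$ sample points satisfies

$$
\|\mu\|\le n^{E_m}\|\mu\|_{E_m}. \tag{7}
$$

For $m=1$ take $P=1$. For $m\ge2$ let $r=\lceil m/a\rceil<m$. Since $r-1\le(m-1)/a$, we have $E_r\le E_m/4$.

Let $U$ index the $r$ largest $|\mu_i|$, and let $V$ index the other $m-r$ points. Write $\mu=\mu_U+\mu_V$ and $D=D_V\le2p(m-1)^{1/p}$. The measure $P_V\mu$ is carried by $U$. By (6), its norm is at least $\delta^D\max_{i\in V}|\mu_i|$. Applying (7) to $P_V\mu$ gives

$$
\|\mu_V\|\le m\delta^{-D}\|P_V\mu\|\le m\delta^{-D}n^{E_r}\|\mu\|_{E_r+D}.
$$

Applying (7) to $\mu_U$ gives $\|\mu_U\|\le n^{E_r}(\|\mu\|_{E_r}+\|\mu_V\|)$. As $E_r+D\le E_m$, these combine to

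$$
\|\mu\|\le3m\,\delta^{-D}n^{2E_r}\|\mu\|_{E_m}\le n^{2+(a+4)D+E_m/2}\|\mu\|_{E_m}\le n^{E_m}\|\mu\|_{E_m}.
$$

This proves (7).

Finally, consider the vectors $(P(\chi_j))_{j\le m}$ with $\deg P\le E_m$ and $\|P\|_\infty\le1$. They form a compact convex set with support function $\|\mu\|_{E_m}$. By (7) this set contains $n^{-E_m}[-1,1]^m$, which gives the required polynomial. ∎

## B Proof of Theorem 2

Merge equal locations and write $f=\beta_0+\sum_{j=1}^m\beta_jK(\cdot,\chi_j)$, allowing zero coefficients. Relabel the coordinates so that $l=p$, and put $\lambda_*=\lambda_p$. If $\lambda_*=0$ we can take $G=f$, so assume $\lambda_*>0$. Write $\|x\|_\lambda^2=\sum_l\lambda_lx_l^2$ and

$$
\ell=\log n+|\log\lambda_*|,\qquad M=C_3m^{1/p}\ell,\qquad T=\min\{M,M^2/\lambda_*\}.
$$

**Lemma 2.** *There are $C_3,c_1,\eta>0$, depending only on $p$, for which the following holds on the event of Lemma 1. If $E=\{x\in\Omega:|f(x)|>2\}$ has measure at most $\eta$, then there is $S\subset\Omega$ with $|S|\ge0.99$ such that, for all $x\in S$ and $1\le j\le m$,*

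$$
\|x-\chi_j\|_\lambda^2\ge c_1\lambda_*m^{-2/p},\qquad
\log|\beta_j|\le T+\tfrac12\|x-\chi_j\|_\lambda^2. \tag{8}
$$

*Proof. Step 1: the set $S$.* For $x\in\Omega$ let $B(x,r)=\{y\in\Omega:\|y-x\|_\lambda\le r\}$. By convexity of $\Omega$, we have $|B(x,ar)|\le a^p|B(x,r)|$ for $a\ge1$. Also $|B(x,r)|\le\min\{1,2r/\sqrt{\lambda_*}\}^p$.

Put $C_2=200\cdot5^p$ and $\eta=16^{-p}/(2C_2)$. Let $S$ consist of the points $x$ such that, for all $r>0$,

$$
\#\{j:\chi_j\in B(x,r)\}\le C_2m|B(x,r)|,\qquad |E\cap B(x,r)|\le C_2\eta|B(x,r)|. \tag{9}
$$

By the Vitali covering lemma, the weak maximal inequality holds for these balls with constant $5^p$. Hence $|S|\ge0.99$. The first bound in (8) follows from the first bound in (9).

*Step 2: a dominant coefficient.* Suppose the second bound in (8) fails at some $x\in S$. Relabel so that $j=1$ maximizes $\log|\beta_j|-\frac12\|x-\chi_j\|_\lambda^2$, and put $H=\log|\beta_1|$. Then

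$$
H>T,\qquad \|x-\chi_1\|_\lambda\le\sqrt{2H},\qquad \log|\beta_j|\le H+\tfrac12\|x-\chi_j\|_\lambda^2\quad(j\ge1). \tag{10}
$$

Call $j$ *near* if $\chi_j\in B(x,8\sqrt H)$. Let $m'\ge1$ be the number of near indices, and put $D=C_1(m')^{1/p}$. By (9),

$$
\ell\le D\ell\le\frac C{C_3}M\min\{1,\sqrt{H/\lambda_*}\}\le\frac C{C_3}H. \tag{11}
$$

The last step uses $H>\min\{M,M^2/\lambda_*\}$. In this proof $C$ never depends on $C_3$, so we may assume that $H/\ell$ is as large as we wish.

*Step 3: a small box on which $f$ is often bounded.* Put $\delta=e^{-2\ell}$, and note that $e^{-\ell}\le\min\{1,\lambda_*\}/n$. Tile $\Omega$ by congruent boxes whose $l$th side lies between $\delta/(4\lambda_l)$ and $\delta/(2\lambda_l)$. Each has $\|\cdot\|_\lambda$-diameter at most one.

The boxes meeting $B(\chi_1,\sqrt H/4)$ lie in $B(\chi_1,\sqrt H/2)\subset B(x,2\sqrt H)$. Their union has measure at least

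$$
16^{-p}|B(\chi_1,4\sqrt H)|\ge16^{-p}|B(x,2\sqrt H)|.
$$

By (9), one of these boxes, $R$, satisfies $|R\setminus E|\ge|R|/2$.

Fix $x^\circ\in R\setminus E$, and put $z_j=\chi_j-x^\circ$ and $\theta_j=\beta_jK(x^\circ,\chi_j)$. We have $\|x-\chi_j\|_\lambda^2\le\frac32\|z_j\|_\lambda^2+12H$, so (10) gives

$$
|\theta_1|\ge e^{3H/4},\qquad |\theta_j|\le\exp\{7H-\|z_j\|_\lambda^2/4\}.
$$

If $j$ is not near, then $\|z_j\|_\lambda\ge6\sqrt H$, and so $|\theta_j|\le1$. Since $|f(x^\circ)|\le2$, we also have $|\beta_0|\le2+me^{7H}$.

In the variables $u_l=2\lambda_ly_l$, define the entire function

$$
\Psi(u)=f(x^\circ+y)\,e^{\sum_l\lambda_ly_l^2}=\beta_0\,\mathbb Ee^{u\cdot Z}+\sum_j\theta_je^{u\cdot z_j},
$$

where the $Z_l\sim\mathrm{No}(0,1/(2\lambda_l))$ are independent.

*Step 4: some derivative of $\Psi$ is large.* Let $P$ be the polynomial of Lemma 1 for the near locations. Put

$$
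Q_0(v)=(v_p-z_{1,p})P(x^\circ+v)^2,\qquad Q(v)=\partial_pQ_0(v)-2\lambda_*v_pQ_0(v).
$$

Then $Q(z_1)=1$, and $Q(z_j)=0$ for the other near indices. Gaussian integration by parts gives $\mathbb EQ(Z)=0$. The degree of $Q$ is at most $2D+2$. By (4) and (5), its coefficients have absolute sum at most $e^{CD\ell}$. Since $z_j\in[-1,1]^p$,

$$
|Q(\partial)\Psi(0)|=\Big|\sum_j\theta_jQ(z_j)\Big|\ge e^{3H/4}-me^{CD\ell}. \tag{12}
$$

*Step 5: the derivatives of $\Psi$ are small.* On the complex polydisc $\max|u_l|\le e^{-\ell}$ we have $|\Psi|\le e(2+2me^{7H})\le e^{8H}$. Let $\Psi_N$ be its Taylor polynomial of degree $N=\lceil8H/\ell\rceil$. Cauchy's estimate for the homogeneous terms gives

$$
|\Psi-\Psi_N|\le e^{8H}\sum_{i>N}e^{-\ell i}\le1\quad\text{on }[-\delta,\delta]^p.
$$

The image of $R\setminus E$ in the $u$ variables lies in this cube and has measure at least $(\delta/2)^p/2$. On that image $|\Psi|\le2e$. By (4) and (5), the coefficient of $u^a$ in $\Psi_N$ is therefore at most $C^N\delta^{-|a|}$ in absolute value.

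By (11) we have $2D+2\le N$. Also $a!\le e^{CD\ell}$ for $|a|\le2D+2$, because $D\le C_1n$. Consequently $|Q(\partial)\Psi(0)|\le C^Ne^{CD\ell}$. Combining this with (11) and (12) gives

$$
\tfrac34H\le CH/\ell+CH/C_3 .
$$

This is false when $C_3$ and $n$ are large. ∎

**Lemma 3.** *For $\lambda>0$ and $D\ge1$ put $\tau(D,\lambda)=\min\{D,D^2/\lambda\}\{1+\log^+(1/\lambda)\}$. There is a polynomial of degree at most $D$ within $4e^{-\tau(D,\lambda)/220}$ of $e^{-\lambda u^2}$ on $[-1,1]$.*

*Proof.* If $\lambda<1$, truncate the exponential series before its term of order $r=\lfloor D/2\rfloor+1$. The error is at most $\lambda^r/r!\le4(\lambda/e)^r\le4e^{-\tau/2}$.

If $\lambda\ge1$, write $e^{-\lambda u^2}=\mathbb E\cos(Zu)$ with $Z\sim\mathrm{No}(0,2\lambda)$. Discard the event $|Z|>D/e^2$, which has probability at most $2\exp\{-D^2/(4e^4\lambda)\}$. On its complement, replace the cosine by its Taylor polynomial of degree $\lfloor D\rfloor$, with error at most $e^{-D}$. The result follows because $4e^4<220$. ∎

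*Proof of Theorem 2.* Put $C_4=440(2t+5)$ and $D=C_0m^{1/p}\log n$, where $C_0\ge\max\{C_4,2640C_3\}$ is large. Note that $D\le n$ for large $n$.

Suppose first that $\lambda_*\le D^2/(C_4\log n)$, and write $\tau=\tau(D,\lambda_*)$. Then $\tau\ge C_4\log n$. Moreover $\ell\le3(\log n)\{1+\log^+(1/\lambda_*)\}$, so

$$
T\le(3C_3/C_0)\tau\le\tau/880 .
$$

In each term with $\log|\beta_j|\le2T+(t+2)\log n$, replace the factor depending on $x_p$ by the polynomial of Lemma 3. This changes the term by at most $4n^{t+2}e^{-\tau/440}\le n^{-t-2}$. By (8), every other term is at most $e^{2T}/|\beta_j|\le n^{-t-2}$ in absolute value on $S$, and we delete it. What remains, including $\beta_0$, is the required $G$.

Suppose next that $\lambda_*>D^2/(C_4\log n)$. Then $v=\lambda_*m^{-2/p}\ge(C_0^2/C_4)\log n$ and $\ell\le2\log n+\log v$. For large $C_0$ it follows that $T\le C_3^2\ell^2/v\le c_1v/4$. By (8), each kernel term is at most $e^{T-c_1v/2}\le n^{-t-1}$ in absolute value on $S$. Take $G=\beta_0$. ∎

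## C Proof of Theorem 3

**Part (a).** Extend $f_0|_\Omega$ to a $2\pi$-periodic $C^s$ function. Jackson's theorem gives a real trigonometric polynomial $f_k=\sum_{\|\omega\|_\infty\le k}a_\omega e^{i\omega\cdot x}$ within $Ck^{-s}$ of it. With all $\lambda_l=k^2$,

$$
f_k(x)=\int_{\mathbb R^p}K(x,\chi)\varphi(\chi)\,d\chi,\qquad
\varphi(\chi)=\Big(\frac k{\sqrt\pi}\Big)^p\sum_\omega a_\omega e^{|\omega|^2/(4k^2)}e^{i\omega\cdot\chi},
$$

and $|\varphi|\le Ck^{2p}$.

Choose $h$ with $1/h$ an integer and $C_5\log n\le k^2h^2\le4C_5\log n$. For large $C_5$, restricting the integral to $[-h,1+h]^p$ changes it by at most $n^{-s}$ on $\Omega$. Tile this enlarged cube by cubes $R$ of side $h$. Each $R$ lies in the concentric triple $3R'$ of some tile $R'\subset\Omega$.

Let $r=\lceil C_6\log n\rceil$. With probability tending to one, every axis-parallel cube in $\Omega$ of side $C(\log n/n)^{1/p}$ contains a sample point. This side is $o(h/r^2)$, because $\gamma<1/p$. Markov's inequality for derivatives and (4) then give, for $\deg P\le r$,

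$$
\sup_{R'}|P|\le2\max_{X_i\in R'}|P(X_i)|,\qquad
\Big|\int_RP\varphi\Big|\le C^r\Big(\int_R|\varphi|\Big)\max_{X_i\in R'}|P(X_i)|,
$$

where $C$ depends only on $p$. By separation and Carathéodory's theorem, there is a signed measure on at most $\binom{r+p}p+1$ sample points of $R'$ that integrates these polynomials exactly as $1_R\varphi\,d\chi$ does. Its total variation is at most $C^r\int_R|\varphi|$.

Let $\Theta\ge4$. On the complex polydisc of radius $\Theta h$ about the center of $R'$, the function $K(x,\cdot)$ is bounded by $e^{pk^2\Theta^2h^2}$. Its Taylor polynomial of degree $r$ therefore has error at most $n^{4pC_5\Theta^2}(2/\Theta)^r$ on $3R'$. Replacing each $1_R\varphi\,d\chi$ by its discrete measure changes the integral by at most

$$
(1+C^r)\,n^{4pC_5\Theta^2}(2/\Theta)^r\int_{[-h,1+h]^p}|\varphi| .
$$

Choose $\Theta$ and then $C_6$ large enough to make this at most $n^{-s}$. The resulting sum has $O(h^{-p}r^p)=O(k^p(\log n)^{p/2})$ kernels, and the absolute sum of its coefficients is bounded by a power of $n$. ∎

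**Part (b).** Complete $A$ to an orthogonal matrix. This gives coordinates $(y,z)\in\mathbb R^d\times\mathbb R^{p-d}$, whose origin we place at the center of $\Omega$. After translating $g$ we have $f_0=g(y)$, and each coordinate lies in $[-p,p]$ on $\Omega$.

For an integer $r$ put $h=1/(2pr)$ and $\zeta(u)=(e^{2hu}-1)/(2h)$. For $0\le i\le r$,

$$
e^{-u^2}\zeta(u)^i=(2h)^{-i}\sum_{a=0}^i(-1)^{i-a}\binom ia e^{h^2a^2}e^{-(u-ha)^2}. \tag{13}
$$

The locations here belong to $\{0,h,\dots,rh\}\subset[0,1/(2p)]$, and the coefficients have absolute sum at most $e(2pr)^r$. As $r\to\infty$, both $\zeta$ and its inverse $u(\zeta)=\log(1+2h\zeta)/(2h)$ converge to the identity, uniformly on compact subsets of $\mathbb C$.

First take $r=k$, and apply $\zeta$ to each coordinate of $y$. In the new variables, $g(y)e^{|y|^2}$ has uniformly bounded $C^s$ norm on $[-2p,2p]^d$. Jackson's theorem gives a polynomial of degree $k$ within $Ck^{-s}$ of it. By (5), its coefficients have absolute sum at most $C^k$. Then (13) yields a sum $G(y)$ of at most $(k+1)^d$ Gaussians with $|G-g|\le Ck^{-s}$ on $[-p,p]^d$, whose coefficients have absolute sum at most $e^{Ck\log k}$.

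Next take $r=\lceil s\log_2k\rceil$. The function $e^{u(\zeta)^2}$ is analytic and uniformly bounded on $|\zeta|\le4p$. Its Taylor polynomial of degree $r$ has error at most $C2^{-r}$ on $|\zeta|\le2p$. Then (13) yields a sum $G_1(u)$ of at most $r+1$ Gaussians with $|G_1-1|\le Ck^{-s}$ on $[-p,p]$, whose coefficients have absolute sum at most $e^{Cr\log r}$.

The product $f=G(y)\prod_{l=1}^{p-d}G_1(z_l)$ is a sum of isotropic kernels satisfying the stated bounds. Its locations are within $1/(2\sqrt p)<0.4$ of the origin. ∎

## D Proof of Theorem 4

For $I\subset\{1,\dots,p\}$, an *$I$-slice* is a subset of $\Omega$ obtained by fixing the coordinates outside $I$. A family of slices is measured by the Lebesgue measure of those fixed coordinates. We first show that only a few kernels matter on a typical slice.

**Lemma 4.** *Fix $t>0$, and let $D$ be large. Let $f$ be a sum (1) with locations in $\Omega\cup\{X_0\}$ and $W(f)\le D^{d+1}$. Let $I$ index $d$ smallest scales, with ties broken arbitrarily. On each slice in a family of $I$-slices of measure at least $0.99$, the function $f$ is within $D^{-t}$ of a polynomial of degree at most $D$ in each variable plus at most $CW(f)(\log D)/D$ kernel terms.*

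*Proof.* Intercept terms go into the polynomial. Put $\lambda'=\max_{l\in I}\lambda_l$. If $\lambda'=0$, then $f$ is constant on each slice, so assume $\lambda'>0$. Since $d<p$, there is an index $l'\notin I$, and it satisfies $\lambda_{l'}\ge\lambda'$. Put

$$
L=(t+d+2)\log D,\qquad T_j=\log^+|\beta_j|+L,\qquad \tau=\min\{D,D^2/\lambda'\}.
$$

If $T_j\le\tau/220$, apply Lemma 3 to each non-constant factor of the $j$th kernel indexed by $I$. This replaces the term by a polynomial on every slice, with error at most $Ce^{-L}$.

If $T_j>\tau/220$, the term is at most $e^{-L}$ in absolute value on a whole slice, unless $\lambda'(x_{l'}-\chi_{j,l'})^2\le T_j$. These exceptional slices have measure at most

$$
\min\{1,2\sqrt{T_j/\lambda'}\}\le220\,T_j/D .
$$

To see the inequality, note that $T_j>D/220$ when $\lambda'\le D$, while $T_j\lambda'>D^2/220$ when $\lambda'>D$.

Keep each such term on its exceptional slices and delete it elsewhere. The average number kept is at most $220LW(f)/D$, so Markov's inequality gives the stated count. The total error is at most $CW(f)e^{-L}\le D^{-t}$. ∎

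We now construct $g$. Let $\psi:\mathbb R^d\to[0,1]$ be smooth, supported in $(0,1)^d$, and equal to one on a cube $U$ of volume $0.9$. With independent fair signs $\xi_{i,a}$ and $c_s=1-2^{-s}$, put

$$
g=\sum_{i\ge0}g_i,\qquad g_i(y)=c_s2^{-is}\sum_{a\in\mathbb Z^d}\xi_{i,a}\,\psi(2^iy-a). \tag{14}
$$

Then $|g|\le1$. The derivatives of $g_i$ of order $j$ are $O(2^{i(j-s)})$. Since $s$ is not an integer, it follows that $\|g\|_{C^s}\le C$ for every choice of signs.

Let $\mathcal G(r,k)$ be the class of functions on $\mathbb R^r$ that are the sum of a polynomial of degree at most $k/\log^2k$ in each variable and at most $k^r/\log^2k$ multiples of Gaussian kernels with diagonal scales. This class is invariant under translation.

We use the theorem of Warren (1968), in the form that allows zero signs (Pollack and Roy, 1993). It states that $N$ real polynomials of degree at most $\Delta$, in $V\le N$ variables, realize at most $(C\Delta N/V)^V$ sign vectors. Its use for lower bounds in approximation goes back to Warren; see also Maiorov (1999).

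**Lemma 5.** *For almost every choice of signs in (14), the following holds for $f_0(x)=g(Ax)$, all large $k=2^i$, and every non-empty $I$ indexing linearly independent columns of $A$. There is no set $S\subset\Omega$ with $|S|\ge0.98$ such that, on the intersection of $S$ with each $I$-slice, $f_0$ is within $c_sk^{-s}/4$ of some member of $\mathcal G(\#I,k)$.*

*Proof.* Let $r=\#I$, and let $A_I$ be the corresponding submatrix. Put $M=\lfloor ck\rfloor$, $\Gamma=M^{-1}\{0,\dots,M-1\}^r$ and $N=M^r$. Choose $c$ so small that distinct points of $A_I\Gamma$ are more than $1/k$ apart in the maximum norm.

Let $\mathcal Y$ be a non-random net of the ball of radius $\sqrt p$ in $\mathbb R^d$. Take its mesh so small that a displacement of that size changes both $g$ and $g_i$ by at most $c_sk^{-s}/8$. By the uniform Hölder bound, we can arrange $\#\mathcal Y\le k^C$.

Fix $y\in\mathcal Y$ and condition on all levels of (14) except the $i$th. The points $y+A_I\gamma$, for $\gamma\in\Gamma$, lie in different dyadic cells of side $1/k$. The signs $\xi(\gamma)$ attached to these cells are therefore independent. Consider the event that some $G\in\mathcal G(r,k)$ satisfies

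$$
\operatorname{sign}\{G(\gamma)-(g-g_i)(y+A_I\gamma)\}=\xi(\gamma)\quad\text{for at least }3N/4\text{ points }\gamma\in\Gamma. \tag{15}
$$

At $\gamma=j/M$, a multiple of a kernel takes the form $b\prod_l\theta_l^{j_l^2}z_l^{j_l}$ for real parameters $b,\theta_l,z_l$. Thus the $N$ expressions in braces are polynomials of degree $O(k^2)$ in $O(k^r/\log^2k)$ parameters. By Warren's theorem they realize at most $\exp\{O(k^r/\log k)\}=e^{o(N)}$ sign vectors.

By Hoeffding's inequality, each sign vector agrees with $\xi$ in at least $3N/4$ places with probability at most $e^{-N/8}$. Sum over $y$, $I$ and $i$, and apply the Borel–Cantelli lemma. Almost surely, for all large $k$, (15) fails for every $y$, $I$ and $G$.

Suppose now that a set $S$ as in the statement exists. Since $AX_1$ has a density, the measure of

$$
S'=\{x\in\Omega:kAx\bmod1\in U\}
$$

tends to $0.9$. Hence $|S\cap S'|>3/4$ for large $k$. Average over slices and over shifts of $\Gamma$ in $[0,1/M)^r$. This gives a point $x^\circ\in\Omega$ such that $x^\circ+\gamma\in S\cap S'$ for at least $3N/4$ points $\gamma$, where $\gamma$ is added to the coordinates in $I$.

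Let $G$ be the approximant on this slice, translated so that $x^\circ$ is the origin. Let $y\in\mathcal Y$ be nearest to $Ax^\circ$. At these points $\gamma$,

$$
|G(\gamma)-g(y+A_I\gamma)|\le\tfrac38c_sk^{-s},\qquad |g_i(y+A_I\gamma)|\ge\tfrac78c_sk^{-s}.
$$

These inequalities imply (15), a contradiction. ∎

*Proof of Theorem 4.* Fix signs for which Lemma 5 holds. In each part we choose a power of two $k$ and suppose that $\rho(f,f_0)\le c_sk^{-s}/80$. Chebyshev's inequality then gives

$$
|\{x\in\Omega:|f-f_0|>c_sk^{-s}/8\}|\le0.01,\qquad |\{x\in\Omega:|f|>2\}|\le k^{-2s}. \tag{16}
$$

For $r=1$ or $r=d$, we can choose a set $I$ of $r$ smallest scales whose columns in $A$ are independent. In general position any choice will do. With equal scales, every set of $r$ indices is a set of smallest scales, and $A$ has rank $d$.

For (a), take $k$ between $m^{1/p}\log^4n$ and twice that number. By (16), Theorem 2 applies with $t=s+1$. The resulting degree is at most $k/\log^2k$, and the error is at most $c_sk^{-s}/8$, because $k\le n$. Together with (16), this contradicts Lemma 5 with $\#I=1$.

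For (b), take $k$ between $B^{1/(d+1)}\log^4B$ and twice that number. Apply Lemma 4 with $D=k/\log^2k$ and $t=s+1$. We have $W(f)\le D^{d+1}$ and $D^{-t}\le c_sk^{-s}/8$. The number of kernel terms is at most

$$
CB(\log B)^3/k\le k^d/\log^2k,
$$

since $k^{d+1}\ge B\log^8B$. Together with (16), this contradicts Lemma 5 with $\#I=d$.

In both parts we conclude that $\rho(f,f_0)>c_sk^{-s}/80$, as required. ∎

## E Proof of Theorem 1

The argument follows the prior mass and sieve method of Ghosal *et al.* (2000), used for lower bounds as in Castillo (2008). We give the details because the prior depends on the covariates. Put

$$
k=\lceil n^{1/(2s+q)}\rceil,\qquad B=k^q(\log n)^{p+1}.
$$

Then $nk^{-2s}=o(B)$ and $B=o(n)$.

**Prior mass.** With probability tending to one over the covariates,

$$
\Pi_w(\|f-f_0\|_\infty\le Ck^{-s})\ge e^{-B}. \tag{17}
$$

To prove this, we perturb the sums of Theorem 3, using the bounds $|\partial K/\partial\lambda_l|\le1$ and $|\partial K/\partial\chi_l|\le\sqrt{\lambda_l}$ on $\Omega\times\Omega$.

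For $w=0$, require $J$ and the locations to equal those of Theorem 3(a). Require the coefficients and scales to be within $n^{-C}$ of their values there, with $C$ large. By (2) and (3), this has probability at least $\exp\{-CJ\log n-Ck^2\}\ge e^{-B}$.

For $w\ge n^{-a}$, use Theorem 3(b), multiplied by a constant if necessary. Require $J$ to equal its value there, and all other parameters to be within $e^{-Ck\log k}$ of theirs, with $C$ large. The $t$ density has polynomial tails, and $\log(1/w)=O(\log k)$. So the probability is at least $\exp\{-CJk\log k\}\ge e^{-B}$.

**Posterior cost.** Write $\varepsilon_i=Y_i-f_0(X_i)$, and let $\|\cdot\|_n$ be the empirical $L_2$ norm. The likelihood ratio $L(f)$ satisfies

$$
\sigma^2\log L(f)=\sum_i\varepsilon_i(f-f_0)(X_i)-\frac n2\|f-f_0\|_n^2.
$$

Apply Jensen's inequality to the prior conditioned on the event in (17). Given the covariates, the averaged linear term is centered normal with variance at most $\sigma^2B$. Therefore, with probability tending to one,

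$$
\int L\,d\Pi_w\ge e^{-C_7B}. \tag{18}
$$

Under the prior, $W(f)$ is compound Poisson with $\mathbb Ee^{\alpha W/2}<\infty$. By this and (3), for large $C_8$ the set

$$
\mathcal S=\Big\{W(f)\le C_8B,\ \sum_l\lambda_l\le C_8B\Big\}
$$

satisfies $\Pi_w(\mathcal S^c)\le e^{-(C_7+1)B}$. Given the covariates, $\int_{\mathcal S^c}L\,d\Pi_w$ has mean $\Pi_w(\mathcal S^c)$. Markov's inequality and (18) now give

$$
\Pi_w(\mathcal S^c\mid\text{data})\to0\quad\text{in probability.} \tag{19}
$$

**The lower bound.** Take $g$ from Theorem 4. When $w=0$, every prior draw in $\mathcal S$ is data-centered with at most $C_8B$ kernels, so Theorem 4(a) applies. In the other case Theorem 4(b) applies. In both cases, with probability tending to one, these draws satisfy

$$
\rho(f,f_0)\ge cB^{-s/q}(\log n)^{-4s}\ge r_n(\log n)^{-\kappa}
$$

for a suitable $\kappa$. Together with (19), this proves part (b).

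**The upper bound.** We construct a non-random $1/n$-net of $\mathcal S$ in the supremum norm. Put $e_j=\lceil\log^+|\beta_j|\rceil$. Since $\sum_j(1+e_j)\le2C_8B$, there are at most $e^{CB}$ possible sequences $(e_j)$. For each sequence, round:

- each $\beta_j$ to mesh $n^{-3}$;
- each location other than $X_0$ to mesh $e^{-e_j}n^{-4}$;
- each scale to mesh $e^{-C_8B}n^{-2}$.

On $\mathcal S$ we have $J\le n$, $\lambda_l\le n$ and $\sum|\beta_j|\le e^{C_8B}$. The derivative bounds above show that rounding changes $f$ by at most $1/n$. The net has at most $e^H$ elements, where $H=CB\log n$.

With probability tending to one, $\sum|\varepsilon_i|\le2\sigma n$, and every net element $f'$ satisfies

$$
\sum_i\varepsilon_i(f'-f_0)(X_i)\le2\sigma\sqrt{nH}\,\|f'-f_0\|_n
$$

and

$$
\|f'-f_0\|_n^2\ge\tfrac12\rho(f',f_0)^2\quad\text{whenever }n\rho(f',f_0)^2\ge16H.
$$

Indeed, for a given $f'$, each display fails with probability at most $e^{-2H}$. For the first this is the normal tail bound. For the second it is Chernoff's bound for the variables $\min\{1,(f'-f_0)^2(X_i)\}$.

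Let $f\in\mathcal S$ satisfy $\rho(f,f_0)\ge C_9\sqrt{H/n}$, let $f'$ be its net element, and put $v=\|f'-f_0\|_n$. For large $C_9$ we have $v\ge(C_9/2)\sqrt{H/n}$, and therefore

$$
\sigma^2\log L(f)\le2\sigma\sqrt{nH}\,v+2\sigma-\frac n2(v-1/n)^2\le-\sigma^2H.
$$

By (18), these functions have posterior probability at most $e^{C_7B-H}\to0$. Since $\sqrt{H/n}\le Cr_n(\log n)^{p/2+1}$, this and (19) prove part (a). ∎
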